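\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}

\def\va{\bm{a}} \def\vc{\bm{c}} \def\e{\bm{e}} \def\f{\bm{f}} \def\g{\bm{g}} \def\h{\bm{h}}
\def\p{\bm{p}} \def\q{\bm{q}} \def\vu{\bm{u}} \def\x{\bm{x}} \def\y{\bm{y}} \def\z{\bm{z}}
\def\A{\bm{A}} \def\B{\bm{B}} \def\D{\bm{D}} \def\E{\bm{E}} \def\F{\bm{F}} \def\G{\bar{\bm{G}}}
\def\mH{\bm{H}} \def\I{\bm{I}} \def\J{\bm{J}} \def\K{\bm{K}} \def\M{\bm{M}} \def\mP{\bm{P}}
\def\Q{\bm{Q}} \def\R{\bm{R}} \def\T{\bm{T}} \def\U{\bm{U}} \def\W{\bm{W}} \def\X{\bm{X}}
\def\Y{\bm{Y}} \def\Z{\bm{Z}} \def\Om{\bm{\Omega}}
\def\LC{\mathcal{L}} \def\AC{\mathcal{A}} \def\ZC{\mathcal{Z}}
\def\trans{\top}
\def\Real{\mathbb{R}}
\def\SmMap{F_{\mathrm{SM}}}
\def\NjwMap{F_{\mathrm{NJW}}}
\def\Prob{\mathsf{P}}
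\def\Round{\mathsf{Round}}
\def\diag{\mathrm{diag}}
\def\off{\mathrm{off}}

\title{Tight Analysis of Spectral Clustering without Degree Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spectral clustering embeds the nodes of a graph in a Euclidean space and then clusters the embedded points.
The known guarantees on well-clustered graphs weight each point by the degree of its node,
whereas the standard algorithms of Shi and Malik (2000) and Ng et al.\ (2001) do not.
Mizutani (2019) asked whether the standard algorithms have a comparable guarantee.
We show that they do not, and we determine what can be achieved by any method that sees only the embedded points.
Let $\Delta$ bound the ratio of the largest degree to the smallest, and let $\Upsilon=\lambda_{k+1}/\phi_k$ be the usual gap.
For every number $k \ge 3$ of clusters, the gap such a method needs is $\Theta(\log \Delta)$,
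with constants independent of $k$ and of the cluster sizes.
Above this threshold, a semidefinite programming algorithm recovers every cluster with relative error $O(1/\Upsilon)$.
Below it, there are graphs with identical embeddings and incompatible clusters.
We also show that the standard algorithms need a gap of order $\Delta$, which is exponentially larger,
and that the map of Ng et al.\ must pay for unbalanced clusters even when degree weights are used.
\end{abstract}

\section{Introduction}

Spectral clustering is a widely used way of dividing the nodes of a graph into $k$ groups with few edges between them.
It has two steps.
The first uses the bottom $k$ eigenvectors of the normalized Laplacian to send each node $v$ to a point $F(v) \in \Real^k$,
usually by the map of Shi and Malik \cite{Shi00} or that of Ng et al.\ \cite{Ng02}.
The second sets the graph aside and passes the points to a clustering routine, usually $k$-means \cite{Lux07}.
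The premise of the method is that the points alone reveal the clusters.

Peng et al.\ \cite{Pen17} began the analysis of this method on well-clustered graphs.
These are graphs for which the gap $\Upsilon = \lambda_{k+1}/\phi_k(G)$ is large,
where $\lambda_{k+1}$ is the $(k+1)$th smallest eigenvalue and $\phi_k(G)$ is the $k$-way conductance.
Their guarantee was strengthened by Kolev and Mehlhorn \cite{Kol16}, Mizutani \cite{Miz19}, and Macgregor and Sun \cite{Mac22},
and was adapted to regularized Laplacians by Li et al.\ \cite{Li26}.
In all of these analyses, the $k$-means cost counts the point $F(v)$ as many times as the degree of $v$.
The second step therefore uses information that the standard algorithms discard.
Sinop \cite{Sin16} designed another second step that needs only a constant gap.
He measures clusters by their cardinality, so his setting agrees with the present one on regular graphs, where the issue does not arise.

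Mizutani \cite{Miz19} drew attention to this discrepancy and posed two questions.
Do the standard algorithms have a guarantee comparable to that of the degree-weighted ones?
Can the guarantee for the map of Ng et al., which deteriorates with the imbalance of the clusters,
be brought closer to the one for the map of Shi and Malik?

We make two contributions.
First, we settle the first question for every possible second step (Theorem \ref{Theo: Main}).
If the degrees differ by a factor of at most $\Delta$, then a gap of order $\log \Delta$ is necessary and sufficient
for the embedded points to determine the clusters.
The sufficiency is algorithmic, holds for arbitrary $k$ and arbitrary cluster sizes,
and gives every cluster a relative error of $O(1/\Upsilon)$.
The necessity holds regardless of running time, already for connected graphs with three clusters of comparable volume.
Second, we find the gaps needed by $k$-means itself (Theorem \ref{Theo: k-means}).
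They are linear in $\Delta$ for the standard algorithms, and linear in the imbalance for the degree-weighted algorithm with the map of Ng et al.
Thus, both questions have negative answers for every $k \ge 3$.

Sections \ref{Sec: Preliminaries} and \ref{Sec: Overview} fix the notation and the setting, and Section \ref{Sec: Results} states the results.
Section \ref{Sec: Structure} develops a structure theorem that is stable under reweighting of the nodes.
Sections \ref{Sec: Upper}, \ref{Sec: Lower} and \ref{Sec: k-means} contain the remaining proofs.

\section{Preliminaries} \label{Sec: Preliminaries}

Unless stated otherwise, $G=(V,E)$ is a simple undirected graph on $n > k$ nodes, none of them isolated.
We write $d_v$ for the degree of $v$, $\D$ for the diagonal degree matrix and $\W$ for the adjacency matrix.
The {\it degree ratio} of $G$ is $\max_v d_v / \min_v d_v$.
The normalized Laplacian $\LC = \I - \D^{-1/2}\W\D^{-1/2}$ has eigenvalues $0 = \lambda_1 \le \cdots \le \lambda_n$
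and orthonormal eigenvectors $\f_1, \ldots, \f_n$.
We assume $\lambda_{k+1} > 0$, take $\f_1$ to be a positive multiple of $\D^{1/2}\bm{1}$, and put $\F = [\f_1, \ldots, \f_k]$.
We call the eigenvectors of $\I - \D^{-1}\W$, such as $\D^{-1/2}\f_i$, {\it eigenfunctions}.
The {\it energy} of a function $f$ on $V$ is $\sum_{\{u,v\} \in E} (f(u)-f(v))^2$.

The Euclidean and spectral norms are written $\|\cdot\|_2$, and the Frobenius norm is written $\|\cdot\|_F$.
The subscript $\nu$ stands for either $2$ or $F$.
The $i$th unit vector is $\e_i$.
A {\it projection} always means an orthogonal projection matrix.
Two projections at spectral distance less than one have the same rank.
For unit vectors $\y$ and $\z$, the norm $\|\y\y^\trans - \z\z^\trans\|_2$ is the sine of the angle between them.

\section{Overview of Rounding Rules and Well-Clustered Graphs} \label{Sec: Overview}

\subsection{Rounding Rules}

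Let $\X = \D^{-1/2}\F$, and let $\x_v^\trans$ be its $v$th row.
The embedding maps of Shi and Malik and of Ng et al.\ are
\begin{equation*}
 \SmMap(v) = \x_v \quad \mbox{and} \quad \NjwMap(v) = \x_v / \|\x_v\|_2 .
\end{equation*}
For either map $F$, let $X$ be the list of the points $F(v)$, $v \in V$.
A {\it rounding rule} is any map that takes $X$ and an upper bound $\Delta$ on the degree ratio, and returns $k$ disjoint subsets of $V$.
The bound $\Delta = n$ is always available.

The $k$-means problem $\Prob(X)$ asks for a partition $\{A_1, \ldots, A_k\}$ of $V$ and centers $\vc_1, \ldots, \vc_k$
minimizing $\sum_i \sum_{v \in A_i} \|F(v) - \vc_i\|_2^2$.
The {\it standard algorithms} use a solution of $\Prob(X)$ as their rounding rule.
Earlier analyses treat the problem $\Prob(Y)$ instead, where $Y$ consists of $d_v$ copies of each $F(v)$ and the copies are kept together.
Equivalently, the term of $v$ in the cost is multiplied by $d_v$.
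A solution of either problem is {\it $\alpha$-approximate} if its cost is at most $\alpha$ times the minimum
and every point is assigned to a nearest center.

\subsection{Well-Clustered Graphs}

A set $S \subseteq V$ has volume $\mu(S) = \sum_{v \in S} d_v$ and conductance $\phi(S) = |E(S, V \setminus S)|/\mu(S)$.
The $k$-way conductance $\phi_k(G)$ is the minimum of $\max_i \phi(S_i)$ over partitions $\{S_1, \ldots, S_k\}$ of $V$ into nonempty sets.
Following \cite{Kol16}, let $\bar{\phi}_k(G)$ be the least value of $\frac{1}{k}\sum_i \phi(S_i)$ among the minimizers.
We call a partition {\it optimal} if it attains both values, and define
\begin{equation*}
 \Upsilon = \frac{\lambda_{k+1}}{\phi_k(G)}, \qquad \Psi = \frac{\lambda_{k+1}}{\bar{\phi}_k(G)}, \qquad
 \beta = \frac{\max_i \mu(S_i)}{\min_i \mu(S_i)} ,
\end{equation*}
where $\beta$ refers to an optimal partition.
We have $\Upsilon \le \Psi \le k \Upsilon$.

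Disjoint sets $A_1, \ldots, A_k$ are {\it $\gamma$-accurate} for $\{S_1, \ldots, S_k\}$ if they can be numbered so that
\begin{equation*}
 \mu(A_i \triangle S_i) \le \gamma \, \mu(S_i) \quad \mbox{for every } i ,
\end{equation*}
where $\triangle$ is the symmetric difference.
For $\gamma \le 1/2$, this implies $\phi(A_i) \le (1+2\gamma)\phi(S_i) + 2\gamma$,
because the cut sizes and the volumes of $A_i$ and $S_i$ each differ by at most $\mu(A_i \triangle S_i)$.

\section{Analysis of Rounding Rules} \label{Sec: Results}

Our main result is the following.

\begin{theo} \label{Theo: Main}
 There are absolute constants $C, c, \Delta_0 > 0$ for which the following hold, both for $F = \SmMap$ and for $F = \NjwMap$.
 \begin{enumerate}[{\normalfont (a)}]
  \item (Sufficiency) \
	There is a rounding rule with the following property.
	If $G$ has degree ratio at most $\Delta$ and
	\begin{equation*}
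	 \Upsilon \ge C (1 + \ln \Delta),
	\end{equation*}
	then the output is $(600/\Upsilon)$-accurate for every optimal partition.
	Under the same assumption, a variant of the rule returns a partition of all of $V$ that is $(600k/\Psi)$-accurate.
	Both consist of $O(nk)$ semidefinite programs and eigenvalue computations of polynomial size.

  \item (Necessity) \
	Let $k \ge 3$ and $\Delta \ge \Delta_0$.
	There are sixteen graphs on a common set of at most $k\Delta$ nodes, each with degree ratio at most $\Delta$, with $\beta \le C$, and with
	\begin{equation*}
	 \Upsilon \ge c \ln \Delta ,
	\end{equation*}
	that have the same eigenvalues $\lambda_1, \ldots, \lambda_k$ and, for a suitable choice of eigenvectors, the same map $F$.
	No $k$ disjoint sets are $(1/3)$-accurate for an optimal partition of each of them.
	Hence, every rounding rule fails on at least one of these graphs.
	If $k=3$, the graphs are connected.
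 \end{enumerate}
\end{theo}

Parts (a) and (b) are proved in Sections \ref{Sec: Upper} and \ref{Sec: Lower}.
We regard semidefinite programs, like eigenvector computations, as being solved exactly.
Taking $\Delta = n$ in part (a), we see that the threshold over all graphs on $n$ nodes is $\Theta(\log n)$ for each fixed $k \ge 3$.

Theorem 1 of \cite{Miz19} states that an $\alpha$-approximate solution of $\Prob(Y)$
is $(200k\alpha/\Psi)$-accurate if $F = \SmMap$ and $\Psi \ge 300k\alpha$,
and is $(300k\alpha\beta/\Psi)$-accurate if $F = \NjwMap$ and $\Psi \ge 600k\alpha\beta$.
Part (b) rules out a guarantee of this form for any rounding rule.
Part (a) restores the accuracy $O(k/\Psi)$ for both maps, without $\alpha$ or $\beta$,
and its assumption holds whenever $\Psi \ge Ck(1+\ln\Delta)$.
The next theorem shows that $k$-means is far from this threshold.

\begin{theo} \label{Theo: k-means}
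 Let $k \ge 3$ and $\alpha \ge 1$. There is $c' > 0$, depending only on $k$ and $\alpha$, for which the following hold.
 \begin{enumerate}[{\normalfont (a)}]
  \item For every sufficiently large $\Delta$, there is a connected graph with degree ratio at most $\Delta$,
	$n \le \Delta/c'$, $\beta \le 2$ and $\Upsilon \ge c'\Delta$ on which both standard algorithms fail:
	in every $\alpha$-approximate solution of $\Prob(X)$, a single group contains $99\%$ of the volume of each of $k-1$ optimal clusters.
  \item There are graphs with arbitrarily large $\beta$ and $\Upsilon \ge c'\beta$
	on which no $\alpha$-approximate solution of $\Prob(Y)$ with $F = \NjwMap$ is $(1/2)$-accurate for an optimal partition.
 \end{enumerate}
\end{theo}

The proof is in Section \ref{Sec: k-means}.
For fixed $k$ and $\alpha$, both parts are tight by the guarantees of \cite{Miz19} quoted above.
For part (a), this is because an $\alpha$-approximate solution of $\Prob(X)$ is an $\alpha\Delta$-approximate solution of $\Prob(Y)$.
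Table \ref{Tab: Comparison} places the results next to earlier ones.

\begin{table}[h]
 \centering
 \small
 \caption{Guarantees for $F = \SmMap$. The error is relative to each cluster, except in \cite{Mac22},
 where it is relative to $\mu(V)$. The last two gaps are necessary and sufficient for $k \ge 3$ and large $\Delta$.}
 \label{Tab: Comparison}
 \begin{tabular}{llll}
  \toprule
  & Degrees in second step & Gap & Error \\
  \midrule
  Mizutani \cite{Miz19} & used & $\Psi = \Omega(k\alpha)$ & $O(k\alpha/\Psi)$ \\
  Macgregor and Sun \cite{Mac22} & used & $\Upsilon = \Omega(\alpha)$, if $\beta = O(1)$ & $O(\alpha/\Upsilon)$ \\
  Sinop \cite{Sin16} & all equal & $\Upsilon = \Omega(1)$ & $O(1/\sqrt{\Upsilon})$ \\
  \midrule
  Standard algorithm & not used & $\Psi = \Theta(\Delta)$, for fixed $k,\alpha$ & $O(k\alpha\Delta/\Psi)$ \\
  Theorem \ref{Theo: Main} & not used & $\Upsilon = \Theta(\log \Delta)$ & $O(1/\Upsilon)$ \\
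  \bottomrule
 \end{tabular}
\end{table}

\section{Structure Theorem} \label{Sec: Structure}

\subsection{Proof Strategy for Theorem \ref{Theo: Main}}

The structure theorems of \cite{Pen17, Miz19} say that the embedded points lie near $k$ orthogonal axes, on average with respect to the degrees.
This says little about the list $X$, since a set of negligible volume may contain almost all nodes.
The additional fact we use is that the heat kernel $e^{-t\LC}$ has nonnegative entries.
At time $t = \ln\Delta/\lambda_{k+1}$, it has barely moved the cluster indicators,
yet it has reduced their distance from the bottom eigenspace by a factor of $\Delta$.
Consequently, that space has an almost nonnegative basis under every weighting of the nodes that could be the degrees.

The rule does not try to find the degrees.
It considers all bounded weights under which the columns of $\X$ are orthonormal.
Nonnegativity forces the second moment matrix of any portion of such weights to be almost diagonal in the basis of the cluster axes
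(Theorem \ref{Theo: Diagonal}).
These matrices form a convex set that can be computed from $X$, and the axes can be extracted from it one at a time.
After each extraction we reset the error, so that it does not grow with $k$.
Alternating extraction with error reduction is an idea used by Sinop \cite{Sin16} for rounding subspaces
and by Kitaev \cite{Kit24} for approximate algebras; our mechanism for it is different.

For the necessity, we use paths of length $\Theta(\log\Delta)$ along which the degrees decay geometrically.
They carry nodes of negligible volume to the positions where the clusters of other graphs would lie.
This allows sixteen orthogonal frames to share one embedding.
We choose frames that cannot be colored consistently, as in the Kochen--Specker theorem \cite{Koc67}.

\subsection{Extension to Reweighted Nodes}

For a partition $\{S_1, \ldots, S_k\}$, write $\mu_i = \mu(S_i)$.
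Let $\bar{\g}_i$ have entries $\sqrt{d_v/\mu_i}$ on $S_i$ and zero elsewhere.
The matrix $\G = [\bar{\g}_1, \ldots, \bar{\g}_k]$ has orthonormal columns.
Statement (i) below and its proof are a version of Theorem 4 of \cite{Miz19}; the other statements are the extension.

\begin{theo} \label{Theo: Structure}
 Let $\{S_1, \ldots, S_k\}$ be any partition and let $\Delta \ge 1$. Put
 \begin{equation*}
  \psi = \frac{\max_i \phi(S_i)}{\lambda_{k+1}}, \qquad \omega_2 = \sqrt{2\psi}, \qquad
  \omega_F = \biggl( \frac{\sum_i \phi(S_i)}{\lambda_{k+1}} \biggr)^{1/2}.
 \end{equation*}
 There are an orthogonal matrix $\U$, a matrix $\B \in \Real^{k \times k}$ and a matrix $\Q \in \Real^{n \times k}$ such that, for $\nu \in \{2,F\}$,
 \begin{enumerate}[{\normalfont (i)}]
  \item $\|\F\U - \G\|_\nu \le \sqrt{2}\,\omega_\nu$;
  \item $\Q$ has nonnegative entries, and $\sum_i \sqrt{\mu_i}\, Q_{vi} = 1$ for every $v$;
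  \item $\|\D^{1/2}\Q - \F\U\B\|_\nu \le \omega_\nu/\Delta$;
  \item $\|\B - \I\|_2 \le 2\psi(1 + \ln\Delta)$.
 \end{enumerate}
\end{theo}

\begin{proof}
 For $\va \in \Real^k$, the number $\va^\trans\G^\trans\LC\G\va$ is the energy of the function equal to $a_i/\sqrt{\mu_i}$ on $S_i$.
 Applying $(x-y)^2 \le 2x^2+2y^2$ to the edges between different sets gives
 \begin{equation} \label{Exp: Energy}
  \va^\trans\G^\trans\LC\G\va \le 2\sum_i \phi(S_i) a_i^2 .
 \end{equation}
 In particular, $\lambda_k \le 2\psi\lambda_{k+1}$.
 Let $\E = (\I - \F\F^\trans)\G$. Then $\lambda_{k+1}\E^\trans\E \preceq \G^\trans\LC\G$.
 By (\ref{Exp: Energy}) and $\bar{\g}_i^\trans\LC\bar{\g}_i = \phi(S_i)$, we get $\|\E\|_\nu \le \omega_\nu$.

 Take a polar decomposition $\F^\trans\G = \U\mH$, with $\U$ orthogonal and $\mH \succeq 0$.
 Since $\mH^2 = \I - \E^\trans\E$, we have $0 \preceq \I - \mH \preceq \E^\trans\E$.
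 Statement (i) follows from $(\F\U-\G)^\trans(\F\U-\G) = 2(\I-\mH)$.

 Let $t = \ln\Delta/\lambda_{k+1}$ and $\bm{\Lambda} = \diag(\lambda_1, \ldots, \lambda_k)$, and define
 \begin{equation*}
  \Q = \D^{-1/2}e^{-t\LC}\G, \qquad \B = \U^\trans e^{-t\bm{\Lambda}}\U\mH .
 \end{equation*}
 The matrix $e^{-t\LC} = e^{-t}\exp(t\D^{-1/2}\W\D^{-1/2})$ has nonnegative entries
 and fixes $\sum_i\sqrt{\mu_i}\,\bar{\g}_i = \D^{1/2}\bm{1}$. This gives (ii).
 From $\G = \F\U\mH + \E$ we obtain $\D^{1/2}\Q - \F\U\B = e^{-t\LC}\E$.
 The columns of $\E$ lie in the span of $\f_{k+1}, \ldots, \f_n$, which gives (iii).
 Finally, $\|\B-\I\|_2 \le t\lambda_k + \|\I-\mH\|_2 \le 2\psi\ln\Delta + 2\psi$.
\end{proof}

For the rest of this section and in Section \ref{Sec: Upper}, we assume the hypothesis of Theorem \ref{Theo: Main}(a)
with $C \ge 4 \cdot 10^8$, and fix an optimal partition.
Thus $\omega_2^2 = 2/\Upsilon$ and $\omega_F^2 = k/\Psi$. Set
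\begin{equation*}
 \epsilon = 10^{-4}, \qquad \delta = 10^{-2}, \qquad b = \frac{k\Delta}{\|\X\|_F^2}.
\end{equation*}
Since $\sum_v d_v\|\x_v\|_2^2 = k$, the number $b/\Delta$ is a weighted average of the degrees. Hence,
\begin{equation} \label{Exp: b}
 d_v \le b \le \Delta^2 d_v \quad \mbox{for every } v .
\end{equation}
Our constructions commute with orthogonal changes of coordinates in $\Real^k$.
In the analysis, we may therefore replace $\X$ with $\X\U$.
Theorem \ref{Theo: Structure} and (\ref{Exp: b}) then give
\begin{equation} \label{Exp: Basic}
 \|\D^{1/2}\X - \G\|_\nu \le \sqrt{2}\,\omega_\nu, \qquad
 \sqrt{b}\,\|\Q - \X\B\|_\nu \le \omega_\nu, \qquad
 \|\B-\I\|_2 \le \epsilon, \qquad \sqrt{2}\,\omega_2 \le \epsilon .
\end{equation}
The following compact convex set is defined by linear constraints that involve only $\X$ and $\Delta$:
\begin{equation*}
 \AC = \bigl\{ \X^\trans\Om'\X \ : \ \Om, \Om' \mbox{ diagonal}, \ \ 0 \preceq \Om' \preceq \Om \preceq b\I, \ \ \X^\trans\Om\X = \I \bigr\}.
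\end{equation*}

\begin{theo} \label{Theo: Diagonal}
 In the spectral norm,
 \begin{enumerate}[{\normalfont (a)}]
  \item every diagonal projection is within $2\epsilon$ of a member of $\AC$;
  \item every member of $\AC$ is within $15\epsilon$ of a diagonal matrix.
 \end{enumerate}
\end{theo}

\begin{proof}
 \fbox{Part (a)} \
 Let $\J$ be a diagonal projection, and let $\mP$ be the $n \times n$ diagonal projection onto the union of the sets $S_i$ with $J_{ii}=1$.
 Then $\J = \G^\trans\mP\G$.
 The choice $\Om = \D$ and $\Om' = \D\mP$ shows that $(\D^{1/2}\X)^\trans\mP(\D^{1/2}\X) \in \AC$.
 By (\ref{Exp: Basic}), these two matrices differ by at most $2\epsilon$.

 \fbox{Part (b)} \
 Let $\Om, \Om'$ be as in the definition of $\AC$, and let $\T$ be either of them.
 Then $\|\T^{1/2}\X\|_2 \le 1$, and so
 \begin{equation*}
  \|\T^{1/2}(\Q-\X)\|_2 \le \sqrt{b}\,\|\Q-\X\B\|_2 + \|\T^{1/2}\X\|_2\|\B-\I\|_2 \le 2\epsilon .
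 \end{equation*}
 It follows that $\|\Q^\trans\T\Q - \X^\trans\T\X\|_2 \le 4\epsilon + 4\epsilon^2 \le 5\epsilon$.
 Let $\off(\M)$ denote $\M$ with its diagonal set to zero, so that $\|\off(\M)\|_2 \le 2\|\M\|_2$.
 Taking $\T = \Om$ gives $\|\off(\Q^\trans\Om\Q)\|_2 \le 10\epsilon$.
 Because $\Q$ is nonnegative,
 \begin{equation*}
  0 \le \off(\Q^\trans\Om'\Q) \le \off(\Q^\trans\Om\Q) \quad \mbox{entrywise}.
 \end{equation*}
 The spectral norm is monotone on nonnegative matrices, so $\|\off(\Q^\trans\Om'\Q)\|_2 \le 10\epsilon$.
 Taking $\T = \Om'$ finishes the proof.
\end{proof}

\section{Proof of Part (a) of Theorem \ref{Theo: Main}} \label{Sec: Upper}

For a symmetric matrix $\M$, let $\tau(\M) = \min_{\A \in \AC}\|\A-\M\|_2$, which is a semidefinite program.
Take any minimizer $\A$, and let $\Round(\M)$ be the projection onto the span of its eigenvectors with eigenvalues greater than $1/2$.
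For $F = \SmMap$, the rounding rule is as follows. Ties are broken arbitrarily.

\begin{enumerate}[1.]
 \item (Axes) \ Set $\R = \I$, and do the following for $m = 1, \ldots, k$.
       Among the unit vectors $\y = \R\x_v/\|\R\x_v\|_2$ with $\R\x_v \ne \bm{0}$, choose one minimizing $\tau(\y\y^\trans)$.
       Write $\Round(\y\y^\trans) = \z_m\z_m^\trans$, and replace $\R$ with $\Round(\R - \z_m\z_m^\trans)$.

 \item (Volumes) \ For a unit vector $\z$, let $\rho(\z)$ be the largest $\rho \ge 0$ for which there are $\y \in \Real^k$ and $\q \in [0,1]^n$ with
       \begin{equation*}
	\|\y - \rho\z\|_2 \le \delta\rho \quad \mbox{and} \quad \sqrt{b}\,\|\q - \X\y\|_2 \le \delta\rho .
       \end{equation*}
       For each $i$, choose the sign of $\z_i$ that gives the larger value, and put $\rho_i = \rho(\z_i)$.

 \item (Assignment) \ Minimize $\sqrt{b}\,\|\Z - \X\Y\|_\nu$ over $\Y \in \Real^{k \times k}$ and nonnegative $\Z \in \Real^{n \times k}$,
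       subject to the following constraints for all $i$ and $v$:
       \begin{equation*}
	\|\Y\|_2 \le 2, \qquad \|\Y\e_i - \z_i\|_2 \le 4\delta, \qquad
	\sqrt{b}\,\|(\Z-\X\Y)\e_i\|_2 \le \delta, \qquad \sum_j \rho_j Z_{vj} = 1 .
       \end{equation*}
       Return the disjoint sets $A_i = \{v : \rho_i Z_{vi} > 1/2\}$.
\end{enumerate}
The rule uses $\nu = 2$.
Its variant uses $\nu = F$, and then adds all unassigned nodes to one set $A_i$ with the largest $\rho_i$.
The analysis shows that every step is well defined under our assumption.
We begin with the error reduction.

\begin{lemm} \label{Lemm: Round}
 Suppose that $\tau(\M) \le 1/20$ and $\|\M - \mP\|_2 \le 1/20$ for a projection $\mP$.
 Then there is a diagonal projection $\J$ with $\|\J - \mP\|_2 \le 1/4$ and $\|\Round(\M) - \J\|_2 \le 60\epsilon$.
 If $\mP$ is diagonal, then $\J = \mP$.
\end{lemm}

\begin{proof}
 Let $\A$ be the minimizer used in $\Round(\M)$.
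 By Theorem \ref{Theo: Diagonal}(b), it is within $15\epsilon$ of a diagonal matrix $\A_0$.
 Both matrices are within $1/10 + 15\epsilon < 1/8$ of $\mP$, so their eigenvalues are within $1/8$ of $\{0,1\}$.
 Round the diagonal entries of $\A_0$ to $0$ or $1$ to obtain $\J$.
 Then $\|\J-\mP\|_2 \le 1/4$, which also implies the last assertion.
 The circle $|\zeta-1| = 1/2$ is at distance at least $3/8$ from both spectra. Therefore,
 \begin{equation*}
  \Round(\M) - \J = \frac{1}{2\pi\mathrm{i}} \oint_{|\zeta-1|=1/2} (\zeta\I-\A)^{-1}(\A-\A_0)(\zeta\I-\A_0)^{-1} \, d\zeta
 \end{equation*}
 has norm at most $\frac{1}{2}(8/3)^2 \cdot 15\epsilon \le 60\epsilon$.
\end{proof}

\begin{lemm} \label{Lemm: Axes}
 The vectors found in step 1 can be numbered so that, for each $i$, one of $\pm\z_i$ is within $85\epsilon$ of $\e_i$.
\end{lemm}

\begin{proof}
 We maintain that $\|\R-\J\|_2 \le 60\epsilon$, where $\J$ is the diagonal projection onto the indices not yet found.
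 This holds at the start. Suppose that it holds and that $\J$ has rank $r \ge 1$.

 The matrix $\D^{1/2}\X\R - \G\J$ has rank at most $2r$ and spectral norm at most $61\epsilon$. Hence,
 \begin{equation*}
  \|\D^{1/2}\X\R - \G\J\|_F^2 \le 2r(61\epsilon)^2 \le (87\epsilon)^2\|\G\J\|_F^2 .
 \end{equation*}
 So, for some $v$, the $v$th row $\g^\trans$ of $\G\J$ is nonzero and satisfies $\|\sqrt{d_v}\R\x_v - \g\|_2 \le 87\epsilon\|\g\|_2$.
 The vector $\g$ is a multiple of some $\e_j$.
 Thus $\R\x_v \ne \bm{0}$, and the sine of its angle with $\e_j$ is at most $87\epsilon$.
 By Theorem \ref{Theo: Diagonal}(a), the vector $\y$ chosen by the rule has $\tau(\y\y^\trans) \le 89\epsilon$.

 Apply Lemma \ref{Lemm: Round} with $\M = \mP = \y\y^\trans$.
 The resulting diagonal projection has rank one, say $\e_i\e_i^\trans$.
 Hence $\Round(\y\y^\trans)$ has the form $\z_m\z_m^\trans$ for a unit vector $\z_m$, and it is within $60\epsilon$ of $\e_i\e_i^\trans$.
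 One of $\pm\z_m$ is then within $60\sqrt{2}\,\epsilon \le 85\epsilon$ of $\e_i$.
 Moreover, $\|\e_i\e_i^\trans - \y\y^\trans\|_2 \le 1/4$ and $\R\y = \y$ imply $\|\R\e_i\|_2 \ge |\y^\trans\e_i| > 0.9$.
 So $J_{ii} = 1$; that is, the index $i$ is new.

 Finally, $\M = \R - \z_m\z_m^\trans$ is within $120\epsilon$ of the diagonal projection $\J - \e_i\e_i^\trans$,
 and so $\tau(\M) \le 122\epsilon < 1/20$.
 By Lemma \ref{Lemm: Round}, $\Round(\M)$ is within $60\epsilon$ of $\J - \e_i\e_i^\trans$, as required.
\end{proof}

We use this numbering from now on.

\begin{lemm} \label{Lemm: Volumes}
 After step 2, we have $\|\z_i - \e_i\|_2 \le 85\epsilon$ and $\sqrt{\mu_i} \le \rho_i \le \sqrt{\mu_i}/(1-3\delta)$.
\end{lemm}

\begin{proof}
 Let $\|\z - \sigma\e_i\|_2 \le 85\epsilon$ with $\sigma = \pm 1$, and let $(\rho,\y,\q)$ be feasible for $\z$.
 The matrix $\D^{1/2}\X$ has orthonormal columns, so (\ref{Exp: b}) and (\ref{Exp: Basic}) give
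 \begin{equation*}
  \|\D^{1/2}\q - \sigma\rho\bar{\g}_i\|_2
   \le \sqrt{b}\,\|\q-\X\y\|_2 + \|\y-\rho\z\|_2 + \rho\|\z-\sigma\e_i\|_2 + \rho\epsilon \le 3\delta\rho .
 \end{equation*}
 Since $\q \in [0,1]^n$, we have $0 \le \bar{\g}_i^\trans\D^{1/2}\q \le \sqrt{\mu_i}$.
 Hence $-3\delta\rho \le \sigma\rho \le \sqrt{\mu_i} + 3\delta\rho$.
 This forces $\rho = 0$ if $\sigma = -1$, and gives the upper bound if $\sigma = 1$.
 If $\sigma = 1$, then $\rho = \sqrt{\mu_i}$, $\y = \rho\B\e_i$ and $\q = \rho\Q\e_i$ are feasible,
 by Theorem \ref{Theo: Structure}(ii) and (\ref{Exp: Basic}).
\end{proof}

\begin{proof}[(Proof of part (a) of Theorem \ref{Theo: Main})]
 Let $\K = \diag(\sqrt{\mu_i}/\rho_i)$, whose diagonal entries lie in $[1-3\delta,1]$.
 By (\ref{Exp: Basic}) and Lemma \ref{Lemm: Volumes}, the pair $(\B\K, \Q\K)$ is feasible in step 3,
 with objective value at most $\omega_\nu$.
 Let $(\Y,\Z)$ be an optimal pair, and let $r_i$ be the norm of the $i$th column of
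 \begin{equation*}
  \D^{1/2}\Z - \G\Y = \D^{1/2}(\Z-\X\Y) + (\D^{1/2}\X-\G)\Y .
 \end{equation*}
 From this expression,
 \begin{equation} \label{Exp: Residual}
  \|\D^{1/2}\Z - \G\Y\|_\nu \le (1+2\sqrt{2})\,\omega_\nu \le 4\omega_\nu \quad \mbox{and} \quad r_i \le \delta + 2\epsilon .
 \end{equation}
 Put $h_i(v) = \rho_i Z_{vi}$, and let $a_{ij}$ be the degree-weighted mean of $h_i$ on $S_j$.
 The mean minimizes the squared deviation, and $\D^{-1/2}\G\Y\e_i$ is constant on each $S_j$. Therefore,
 \begin{equation} \label{Exp: Variance}
  \sum_j\sum_{v \in S_j} d_v (h_i(v) - a_{ij})^2 \le \rho_i^2 r_i^2 .
 \end{equation}
 We also have
 \begin{equation*}
  a_{ii} = \frac{\rho_i}{\sqrt{\mu_i}}\,\bar{\g}_i^\trans\D^{1/2}\Z\e_i \ge Y_{ii} - r_i \ge 1 - 5\delta - 87\epsilon \ge \frac{3}{4}.
 \end{equation*}
 The numbers $a_{ij}$ are nonnegative and $\sum_i a_{ij} = 1$, so $a_{ij} \le 1/4$ for $i \ne j$.
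 Every node $v$ of $A_i \triangle S_i$ thus contributes at least $d_v/16$ to (\ref{Exp: Variance}). This yields
 \begin{equation} \label{Exp: Error}
  \mu(A_i \triangle S_i) \le 16\rho_i^2 r_i^2 \le 18\mu_i r_i^2 .
 \end{equation}

 If $\nu = 2$, then $r_i^2 \le 32/\Upsilon$ by (\ref{Exp: Residual}), and the output is $(576/\Upsilon)$-accurate.
 If $\nu = F$, then $\sum_j r_j^2 \le 16k/\Psi$.
 The unassigned nodes lie in $\bigcup_j (S_j \setminus A_j)$.
 By (\ref{Exp: Error}), their volume is at most $16\rho_i^2\sum_j r_j^2$, where $A_i$ is the set that receives them.
 The resulting partition is therefore $(576k/\Psi)$-accurate.

 It remains to treat $F = \NjwMap$.
 In the original coordinates, the first entry of every $\x_v$ is $\mu(V)^{-1/2}$.
 Dividing each $\NjwMap(v)$ by its first entry, as in the normalization of Jin \cite{Jin15}, therefore produces $\sqrt{\mu(V)}\,\x_v$.
 We run the rule on these points.
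 Multiplying $\X$ by $a > 0$ replaces $b$, $\rho_i$ and $\Z$ with $b/a^2$, $\rho_i/a$ and $a\Z$,
 and leaves $\AC$, $\z_i$, $\Y$ and the output unchanged.
\end{proof}

\section{Proof of Part (b) of Theorem \ref{Theo: Main}} \label{Sec: Lower}

\subsection{Two Lemmas}

The first lemma lets us locate the optimal partitions of the graphs we construct.
It is a known type of stability statement; compare Theorem 2.8 of \cite{Sin16}.

\begin{lemm} \label{Lemm: Stability}
 Let $\{S_1, \ldots, S_k\}$ and $\{T_1, \ldots, T_k\}$ be partitions in which every set has conductance at most $\psi\lambda_{k+1}$, where $\psi \le 1/100$.
 They can be numbered so that $\mu(S_i \triangle T_i) \le 64\psi\,\mu(T_i)$ for every $i$.
\end{lemm}

\begin{proof}
 Apply Theorem \ref{Theo: Structure}(i) to both partitions.
 The normalized indicator of $S_i$ is within $4\sqrt{\psi}$ of the span of those of $T_1, \ldots, T_k$. With $\eta = 16\psi$, this says that
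 \begin{equation} \label{Exp: Overlap}
  \sum_j \frac{\mu(S_i \cap T_j)}{\mu(S_i)} \cdot \frac{\mu(S_i \cap T_j)}{\mu(T_j)} \ge 1-\eta .
 \end{equation}
 The first factors sum to one, so $S_i$ contains at least a $1-\eta > 1/2$ fraction of the volume of some $T_j$.
 Different $i$ give different $j$, so we may number the sets so that $j=i$.
 The second factor is then at most $\eta$ for $j \ne i$, and (\ref{Exp: Overlap}) gives $\mu(S_i \cap T_i) \ge (1-2\eta)\mu(S_i)$.
 Hence $\mu(S_i \triangle T_i) \le (\eta + \frac{2\eta}{1-2\eta})\mu(T_i) \le 4\eta\,\mu(T_i)$.
\end{proof}

The lines of $\Real^3$ cannot be given three colors so that orthogonal lines have different colors \cite{Koc67, God12}.
We use the finite configuration of Yu and Oh \cite{Yu12}, and include the short argument.
For $s = \pm 1$, let
\begin{equation*}
 \y_1^s = (0,1,s), \qquad \y_2^s = (s,0,1), \qquad \y_3^s = (1,s,0).
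\end{equation*}
Each of the four sign vectors $\h = (s_1,s_2,s_3)$ with $s_1s_2s_3 = -1$ is orthogonal to $\y_1^{s_1}$, $\y_2^{s_2}$ and $\y_3^{s_3}$.
By a {\it frame} we mean one of the $1+3+12$ orthogonal triples
\begin{equation*}
 \{\e_1,\e_2,\e_3\}, \qquad \{\e_i,\y_i^{+1},\y_i^{-1}\}, \qquad \{\h,\ \y_i^{s_i},\ \h \times \y_i^{s_i}\}.
\end{equation*}

\begin{lemm} \label{Lemm: Coloring}
 There is no coloring of these vectors with three colors in which every frame receives all three.
\end{lemm}

\begin{proof}
 Suppose that there is one, and that $\e_i$ has color $i$, with colors read modulo $3$.
 Choose $s_i$ so that $\y_i^{s_i}$ has color $i+1$; then $\y_i^{-s_i}$ has color $i-1$.
 One of the vectors $\pm(s_1,s_2,s_3)$ has entries with product $-1$.
 That vector shares frames with three vectors of different colors, which is impossible.
\end{proof}

\subsection{Weighted Graphs with a Common Embedding}

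Let $\g = (1,4,8)/9$. This is a rational unit vector.
A vector $\vu$ of a frame either has entries in $\{0,\pm1\}$ or is a permutation of $(\pm2,\pm1,\pm1)$,
so it is neither orthogonal nor parallel to $\g$. Define
\begin{equation*}
 \vc(\vu) = \frac{\vu}{\g^\trans\vu} - \g \ \in \ \g^\perp, \qquad m(\vu) = \frac{(\g^\trans\vu)^2}{\|\vu\|_2^2}.
\end{equation*}
For a given frame, denote these values by $\vc_i$ and $m_i$, $i=1,2,3$.
Since $\sum_i m_i(\g+\vc_i)(\g+\vc_i)^\trans = \I$, we have, with $\mP = \I - \g\g^\trans$,
\begin{equation} \label{Exp: Frame}
 \sum_i m_i = 1, \qquad \sum_i m_i\vc_i = \bm{0}, \qquad \sum_i m_i\vc_i\vc_i^\trans = \mP .
\end{equation}
Let $\ZC$ be the smallest set that contains the points $\vc(\vu)$ of all frames and is closed under the quarter turn $\z \mapsto \g \times \z$.
It is a finite set of rational points, and for some rational $\xi > 0$,
\begin{equation} \label{Exp: Z}
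 \sum_{\z \in \ZC} \z = \bm{0}, \qquad \sum_{\z \in \ZC} \z\z^\trans = \xi|\ZC|\,\mP .
\end{equation}
Fix an integer $R \ge 2$ with $\|\z\|_2^2 \le R/2$ on $\ZC$; then $\xi \le R/4$.
All of these objects are absolute constants.

Let $\ell$ be a large integer, and put
\begin{equation*}
 L = R\ell, \qquad \theta = \frac{1}{4L}, \qquad \kappa = \frac{\ell-1}{L}, \qquad
 a_j = 2^{L-j} \ \ (\ell-1 \le j < L), \qquad a_L = 0 ,
\end{equation*}
\begin{equation*}
 \hat{d}_j = \frac{a_{j-1}-a_j}{\theta j} \ \ (\ell \le j \le L), \qquad
 K = \frac{a_{\ell-1}|\ZC|}{\theta}\Bigl(1 - \frac{\kappa\xi}{R}\Bigr).
\end{equation*}
These numbers satisfy
\begin{equation} \label{Exp: Sizes}
 2a_{j-1} \le \hat{d}_j \le 4Ra_{j-1} \quad \mbox{and} \quad K \ge 3L|\ZC|a_{\ell-1}.
\end{equation}

For each frame, we define a weighted graph $H$ on the vertices $(\z,j)$ with $\z \in \ZC$ and $\ell \le j \le L$.
The three vertices $(\vc_i,L)$ are called {\it heavy}, and the others {\it light}. The edges are as follows.
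\begin{itemize}
 \item Join $(\z,j)$ to $(\z,j+1)$ with weight $a_j$, for $\ell \le j < L$. This gives one path for each $\z$.
 \item Join each $(\z,\ell)$ to each heavy vertex $(\vc_i,L)$ with weight $a_{\ell-1}m_i(1+\kappa\,\vc_i^\trans\z)$.
       This is positive, since $\kappa|\vc_i^\trans\z| \le 1/2$.
 \item Add a loop at each vertex, counted once in its degree, so that a light vertex $(\z,j)$ has degree $\hat{d}_j$
       and the heavy vertex $(\vc_i,L)$ has degree $\hat{d}_L + Km_i$.
\end{itemize}
The edges of the second kind have total weight $a_{\ell-1}$ at $(\z,\ell)$ and $a_{\ell-1}m_i|\ZC|$ at $(\vc_i,L)$.
So the loop weights are nonnegative by (\ref{Exp: Sizes}).
The graph $H$ is connected.
Write $w_{uv}$ for its weights and $d_v$ for its degrees, and define the {\it position} of a vertex by $\p(\z,j) = (j/L)\z$.
The positions do not depend on the frame.

\begin{lemm} \label{Lemm: Weighted}
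 The following hold for each of the sixteen graphs $H$.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\sum_u w_{uv}(\p(v)-\p(u)) = \theta d_v\p(v)$ for every vertex $v$.
  \item The sums $\sum_v d_v$, $\sum_v d_v\p(v)$ and $\sum_v d_v\p(v)\p(v)^\trans$ do not depend on the frame.
  \item The total volume of the light vertices is $O(1/\ell)$ times the degree of any heavy vertex.
  \item The fourth smallest eigenvalue of the normalized Laplacian is at least $1/(128R^2)$.
 \end{enumerate}
\end{lemm}

\begin{proof}
 \fbox{Part (a)} \
 At $(\z,\ell)$, the edges of the second kind contribute
 \begin{equation*}
  a_{\ell-1}\sum_i m_i(1+\kappa\,\vc_i^\trans\z)\Bigl(\frac{\ell}{L}\z - \vc_i\Bigr)
  = a_{\ell-1}\Bigl(\frac{\ell}{L}-\kappa\Bigr)\z = \frac{a_{\ell-1}}{L}\z
 \end{equation*}
 by (\ref{Exp: Frame}).
 Hence, at every light vertex $(\z,j)$, the left side is $(a_{j-1}-a_j)\z/L = \theta\hat{d}_j\p(\z,j)$.
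 At $(\vc_i,L)$, the path edge likewise contributes $\theta\hat{d}_L\vc_i$. By (\ref{Exp: Z}), the other edges contribute
 \begin{equation*}
  a_{\ell-1}m_i\sum_{\z \in \ZC}(1+\kappa\,\vc_i^\trans\z)\Bigl(\vc_i - \frac{\z}{R}\Bigr)
  = a_{\ell-1}m_i|\ZC|\Bigl(1-\frac{\kappa\xi}{R}\Bigr)\vc_i = \theta Km_i\vc_i .
 \end{equation*}

 \fbox{Part (b)} \
 Only the extra degrees $Km_i$ depend on the frame.
 By (\ref{Exp: Frame}), they contribute $K$, $\bm{0}$ and $K\mP$ to the three sums.

 \fbox{Part (c)} \
 By (\ref{Exp: Sizes}), we have $\sum_{j' \ge j}\hat{d}_{j'} \le 8Ra_{j-1}$.
 The light volume is thus at most $8R|\ZC|a_{\ell-1} \le 8K/(3\ell)$.

 \fbox{Part (d)} \
 Let $S$ be a set of light vertices.
 On each path that meets $S$, take the least $j$ with $(\z,j) \in S$.
 Edges of total weight at least $a_{j-1}$ leave $S$ from this vertex,
 while the part of $S$ on this path has volume at most $8Ra_{j-1}$.
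 So $S$ has conductance at least $1/(8R)$.
 Let $f$ vanish on the heavy vertices.
 Integrating over the level sets of $f^2$ and using the Cauchy--Schwarz inequality, we get
 \begin{equation*}
  \frac{1}{8R}\sum_v d_vf(v)^2 \le \sum_{\{u,v\}} w_{uv}|f(u)^2-f(v)^2|
  \le \Bigl(\sum_{\{u,v\}} w_{uv}(f(u)-f(v))^2\Bigr)^{1/2}\Bigl(2\sum_v d_vf(v)^2\Bigr)^{1/2}.
 \end{equation*}
 The Rayleigh quotient is therefore at least $1/(128R^2)$ on a subspace of codimension three.
\end{proof}

\subsection{Passage to Simple Graphs}

\begin{proof}[(Proof of part (b) of Theorem \ref{Theo: Main})]
 All implied constants in this proof are absolute.
 The weights of the sixteen graphs $H$ have a common denominator that is a constant times $L \cdot \mathrm{lcm}(1,\ldots,L)$,
 which is $e^{O(\ell)}$ by Chebyshev's bound.
 Multiply all weights by this denominator and by $2^\ell$.
 Lemma \ref{Lemm: Weighted} remains true, the nonzero weights are now integers of size at least $2^\ell$, and the degrees are $e^{O(\ell)}$.
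 Let $N = 2^r$ be the least power of two that exceeds every degree in all sixteen graphs.

 We replace the edges by random Cayley graphs, in the manner of Alon and Roichman \cite{Alo94}.
 For every edge or loop $\{u,v\}$ of $H$, choose a set $\Gamma_{uv} = \Gamma_{vu}$ of $w_{uv}$ nonzero elements of $\mathbb{Z}_2^r$ such that
 \begin{equation*}
  \Bigl|\sum_{s \in \Gamma_{uv}}\chi(s)\Bigr| \le \frac{w_{uv}}{2} \quad \mbox{for every nontrivial character } \chi .
 \end{equation*}
 Such a set exists for large $\ell$.
 Indeed, $\chi$ has mean $-1/(N-1)$ on the nonzero elements.
 By Hoeffding's inequality for sampling without replacement \cite{Hoe63},
 a uniformly random set violates some inequality with probability at most $2Ne^{-w_{uv}/32} < 1$.

 Replace each vertex $v$ by the {\it class} $\{v\} \times \mathbb{Z}_2^r$, and join $(u,t)$ to $(v,t+s)$ for $s \in \Gamma_{uv}$.
 This is a simple graph in which the nodes of class $v$ have degree $d_v$.
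 For each character $\chi$, the functions $(v,t) \mapsto f(v)\chi(t)$ form an invariant subspace.
 For the trivial character, we obtain the spectrum of $H$.
 For any other, the adjacency matrix acts as a symmetric matrix with entries of absolute value at most $w_{uv}/2$,
 so the eigenvalues of the normalized Laplacian are at least $1/2$.
 In particular, the graph is connected.
 Add $k-3$ separate cliques on $N$ nodes, and call the result $G$.

 By Lemma \ref{Lemm: Weighted}(a) and (d), for large $\ell$ we have
 \begin{equation*}
  \lambda_1 = \cdots = \lambda_{k-2} = 0, \qquad \lambda_{k-1} = \lambda_k = \theta, \qquad \lambda_{k+1} \ge \frac{1}{128R^2}.
 \end{equation*}
 The eigenfunctions for $0$ are spanned by the indicators of the components.
 Those for $\theta$ are spanned by the two coordinates of the position in the plane $\g^\perp$, extended by zero to the cliques.
 Neither space depends on the frame.
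 By Lemma \ref{Lemm: Weighted}(b), neither does the inner product $\sum_v d_vf(v)f'(v)$ on their sum.
 We can thus choose the same orthonormal eigenfunctions, the first being constant, in all sixteen graphs.
 The maps $\SmMap$ then coincide, and so do the maps $\NjwMap$.

 Call the three heavy classes and the $k-3$ cliques the {\it cores} of $G$. Each has volume $\Theta(N^2)$.
 Add all light classes to one heavy class.
 No edge joins two cores, so Lemma \ref{Lemm: Weighted}(c) shows that every set of the resulting partition has conductance $O(1/\ell)$.
 Hence $\Upsilon = \Omega(\ell)$.
 By Lemma \ref{Lemm: Stability}, the sets of any optimal partition can be matched with the cores
 so that each differs from its core by an $O(1/\ell)$ fraction of the volume.
 In particular, $\beta = O(1)$.
 Both the degree ratio and $n/k$ are at most $e^{C_1\ell}$ for a constant $C_1$.
 We take $\ell = \lfloor \ln\Delta/C_1 \rfloor$, which is large enough if $\Delta_0$ is.

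 Suppose now that $A_1, \ldots, A_k$ are $(1/3)$-accurate for an optimal partition of each of the sixteen graphs.
 Give a class or a clique the color $i$ if more than half of its nodes belong to $A_i$.
 This coloring does not depend on the frame.
 In each graph, the nodes of a core have equal degrees, and the set $A_i$ matched with the core contains a $2/3 - O(1/\ell)$ fraction of them.
 So the $k$ cores receive $k$ different colors.
 The cliques use the same $k-3$ colors in every graph.
 Giving each vector $\vu$ the color of the class $(\vc(\vu),L)$, we color every frame with the remaining three.
 This contradicts Lemma \ref{Lemm: Coloring}.
\end{proof}

\section{Proof of Theorem \ref{Theo: k-means}} \label{Sec: k-means}

Both examples consist of cliques $V_1, \ldots, V_k$ and additional sets $B_j$ of $MN$ nodes each, whose neighbors all lie in the cliques.
The integer $M$ depends only on $k$ and $\alpha$, and is chosen below.
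We let $N \to \infty$; implied constants may depend on $k$ and $M$.
\begin{itemize}
 \item For part (a), every clique has $N$ nodes.
       For $j = 1, \ldots, k$, a node of $B_j$ has one neighbor in each of $V_1, \ldots, V_{k-1}$ and $j$ neighbors in $V_k$.
 \item For part (b), $N$ is a square, $V_1$ and $V_2$ have $N$ nodes, and $V_3, \ldots, V_k$ have $\sqrt{N}$ nodes.
       For $j = 1, \ldots, k-2$, a node of $B_j$ has one neighbor in $V_1$ and $j$ neighbors in $V_2$.
\end{itemize}
We assign these neighbors cyclically, so that all nodes of $V_i$ have the same number of neighbors in $B_j$.

\begin{proof}[(Proof of Theorem \ref{Theo: k-means})]
 Adding all sets $B_j$ to $V_1$ gives a partition $\{T_1, \ldots, T_k\}$ with conductances $O(1/N)$.
 Let $f$ sum to zero on each clique.
 The edges inside $V_i$ contribute $|V_i|\sum_{u \in V_i}f(u)^2$ to its energy.
 For an edge between $v \in B_j$ and a clique node $u$, we use $(f(v)-f(u))^2 \ge f(v)^2/2 - f(u)^2$.
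 Each clique node meets $O(1)$ such edges, so the energy is at least $\frac{1}{2}\sum_v d_vf(v)^2$ for large $N$.
 Hence $\lambda_{k+1} \ge 1/2$ and $\Upsilon = \Omega(N)$.
 By Lemma \ref{Lemm: Stability}, every optimal partition satisfies $\mu(S_i \triangle V_i) = O(1/N)\,\mu(V_i)$ after renumbering.

 The functions that are constant on every $V_i$ and every $B_j$ form an invariant subspace of $\I - \D^{-1}\W$.
 It contains the indicators of the sets $T_i$, so by (\ref{Exp: Energy}) it carries $k$ eigenvalues of size $O(1/N)$.
 It therefore contains the bottom $k$ eigenfunctions, and each $V_i$ and each $B_j$ is mapped to a single point.
 After the change of coordinates in Theorem \ref{Theo: Structure}(i), we have $\sqrt{\mu(V_i)}\,\SmMap(v) \to \e_i$ for $v \in V_i$.
 Since $\lambda_k \to 0$, the eigenvalue equation shows that, for $v \in B_j$,
 the limit of $N\SmMap(v)$ is the average of the limits at its neighbors.

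 \fbox{Part (a)} \
 Rescale $\SmMap$ by $N$, which does not affect the solutions of $\Prob(X)$.
 For either map, the point of $V_i$ tends to $\e_i$. The point of $B_j$ tends to
 \begin{equation*}
  \vc_j = \frac{(1,\ldots,1,j)}{k-1+j} \ \ \mbox{for } \SmMap, \qquad
  \vc_j = \frac{(1,\ldots,1,j)}{\sqrt{k-1+j^2}} \ \ \mbox{for } \NjwMap .
 \end{equation*}
 In both cases, $\|\e_i-\vc_j\|_2 > \|\e_i-\vc_1\|_2$ for $i<k$ and $j>1$.
 For $\SmMap$, this holds because $\vc_j - \vc_1$ is a positive multiple of $\e_k-\vc_1$ and $(\e_i-\vc_1)^\trans(\e_k-\vc_1) = -1/k$.
 For $\NjwMap$, it holds because $\e_i^\trans\vc_j$ decreases in $j$.
 Choose $\eta>0$ so that $3\eta$ is smaller than all these differences of distances and all distances between the points $\vc_j$.
 Then choose $M > 5k\alpha/\eta^2$.

 Placing the centers at the points of $B_1, \ldots, B_k$ costs at most $5kN$.
 Each of these points has multiplicity $MN$, so an $\alpha$-approximate solution has a center within $\eta$ of each of them.
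 This accounts for all $k$ centers.
 For large $N$, the center near $\vc_1$ is the unique nearest center for all of $V_1, \ldots, V_{k-1}$.
 We have $\beta \to 1$ and $n = O(N)$, and the degree ratio is at most $N$. Taking $N = \lfloor\Delta\rfloor$ proves part (a).

 \fbox{Part (b)} \
 Here $\beta = (1+o(1))N$.
 Under $\NjwMap$, the $k$ sets $V_1, V_2, B_1, \ldots, B_{k-2}$ tend to the distinct points $\e_1$, $\e_2$ and $(\e_1+j\e_2)/\sqrt{1+j^2}$.
 Each of these sets has volume at least $2MN$, and the other nodes have total volume at most $kN$.
 Placing the centers at the points of these $k$ sets costs at most $4kN$ in $\Prob(Y)$.
 Choose $\eta > 0$ so that $3\eta$ is smaller than the distances between the limits, and let $M > 4k\alpha/\eta^2$.
 As in part (a), each of the $k$ sets has its own center in an $\alpha$-approximate solution, and is assigned to it.
 Every group thus has volume at least $2N$.
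 Since $\mu(S_3) = (1+o(1))N$, the solution is not $(1/2)$-accurate.
\end{proof}

\section{Concluding Remarks}

We determined, up to an absolute constant, the gap at which a spectral embedding by itself reveals the clusters of a graph.
It is logarithmic in the degree ratio, whereas the standard algorithms need a gap that is linear in it.
The degree weights in the analyses of \cite{Pen17, Kol16, Miz19, Mac22} are therefore essential to their conclusions.

The proof of Theorem \ref{Theo: Main}(a) applies without change to weighted graphs, and it uses $b$ only through (\ref{Exp: b}).
If estimates $b_v$ with $d_v \le b_v \le \Delta^2d_v$ are available, one can replace $b\I$ with $\diag(b_v)$ throughout,
and $\Delta$ then measures only the uncertainty in the degrees.
In particular, knowing the degrees to within a constant factor makes a constant gap sufficient.

Several questions remain.
Our lower bounds require $k \ge 3$, and we have not determined the threshold for two clusters.
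The constants in Theorem \ref{Theo: Main} are far from optimized.
Finally, our rule is much more expensive than $k$-means.
It would be useful to know whether a rule of comparable simplicity to $k$-means attains the logarithmic threshold.

\begin{thebibliography}{99}

\bibitem{Alo94}
N.~Alon and Y.~Roichman.
\newblock Random {C}ayley graphs and expanders.
\newblock {\em Random Structures \& Algorithms}, 5(2):271--284, 1994.

\bibitem{God12}
C.~D. Godsil and J.~Zaks.
\newblock Colouring the sphere.
\newblock arXiv:1201.0486, 2012.

\bibitem{Hoe63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{Jin15}
J.~Jin.
\newblock Fast community detection by {SCORE}.
\newblock {\em The Annals of Statistics}, 43(1):57--89, 2015.

\bibitem{Kit24}
A.~Kitaev.
\newblock Almost-idempotent quantum channels and approximate {$C^*$}-algebras.
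\newblock arXiv:2405.02434, 2024.

\bibitem{Koc67}
S.~Kochen and E.~P. Specker.
\newblock The problem of hidden variables in quantum mechanics.
\newblock {\em Journal of Mathematics and Mechanics}, 17(1):59--87, 1967.

\bibitem{Kol16}
P.~Kolev and K.~Mehlhorn.
\newblock A note on spectral clustering.
\newblock In {\em 24th Annual European Symposium on Algorithms (ESA)}, pages 57:1--57:14, 2016.

\bibitem{Li26}
W.~Li, X.~Li, M.~Qin, C.~Zhang, W.~Zhang, Y.~Zhong, and J.~Hou.
\newblock Revisiting degree-corrected spectral clustering: a condition-free spectral analysis and extension.
\newblock arXiv:2607.21435, 2026.

\bibitem{Mac22}
P.~Macgregor and H.~Sun.
\newblock A tighter analysis of spectral clustering, and beyond.
\newblock In {\em 39th International Conference on Machine Learning (ICML)}, 2022. arXiv:2208.01724.

\bibitem{Miz19}
T.~Mizutani.
\newblock Improved analysis of spectral algorithm for clustering.
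\newblock arXiv:1912.02997, 2019.

\bibitem{Ng02}
A.~Y. Ng, M.~Jordan, and Y.~Weiss.
\newblock On spectral clustering: Analysis and an algorithm.
\newblock In {\em Advances in Neural Information Processing Systems 14 (NIPS)}, pages 849--856, 2001.

\bibitem{Pen17}
R.~Peng, H.~Sun, and L.~Zanetti.
\newblock Partitioning well-clustered graphs: Spectral clustering works!
\newblock {\em SIAM Journal on Computing}, 46(2):710--743, 2017.

\bibitem{Shi00}
J.~Shi and J.~Malik.
\newblock Normalized cuts and image segmentation.
\newblock {\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 22(8):888--905, 2000.

\bibitem{Sin16}
A.~K. Sinop.
\newblock How to round subspaces: A new spectral clustering algorithm.
\newblock In {\em 27th Annual ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2016. arXiv:1503.00827.

\bibitem{Lux07}
U.~von Luxburg.
\newblock A tutorial on spectral clustering.
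\newblock {\em Statistics and Computing}, 17(4):395--416, 2007.

\bibitem{Yu12}
S.~Yu and C.~H. Oh.
\newblock State-independent proof of {K}ochen-{S}pecker theorem with 13 rays.
\newblock {\em Physical Review Letters}, 108:030402, 2012.

\end{thebibliography}

\end{document}
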